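# When Can the Error in an Estimated Causal Effect Be Arbitrarily Large? A Complete Graphical Answer for Acyclic Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect that cannot be computed from the observed distribution may still be bounded by it. Cornia and Mooij showed that no such bound exists in a linear model with three observed variables, and expected the same in larger models. We settle the question for all acyclic linear models, with arbitrary hidden variables and arbitrary sets of treatments and outcomes. There are exactly three cases. The effect is a smooth function of the observed covariance matrix; or it is not a function of that matrix, but is bounded by a continuous function of it; or a single covariance matrix is compatible with every real value of the effect. The cases are separated by a graphical structure that we call a knot, and the third occurs exactly when a knot can be formed without using any hidden variable twice. This criterion also decides when almost surely bounded confidence sets exist, with or without faithfulness, and which lower bounds on noise variances restore a guarantee. The first case can be recognized in polynomial time, whereas recognizing the third is NP-complete.

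## Introduction

Causal effects are often estimated in a graph from which edges have been removed by conditional independence tests. Since a test can miss a dependence, such procedures are not uniformly consistent [1]. Cornia and Mooij [2] asked how large the resulting error can be. In a linear Gaussian model with three observed variables and one confounder, they proved that it is unbounded at a fixed covariance matrix. The error grows like the inverse standard deviation of the treatment's noise, so a lower bound on that noise restores a guarantee. They contrasted this with the bounds available for binary instrumental variables [3], and expressed the belief that hidden confounders would produce unbounded errors in more complex models too.

For general graphs, the known complete criteria concern identification. Shpitser and Pearl [4] characterized the effects that are identifiable without parametric assumptions. Drton, Foygel and Sullivant [5] characterized the linear models with correlated errors in which all parameters are identifiable everywhere. For explicit latent factors, Barber *et al.* [6] gave a sufficient condition for generic identifiability. These results do not say how large the error can be when identification fails.

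Bounds in linear models have been derived for particular designs, such as regression with measurement error [7] and multiple treatments with a factor structure [8], or by limiting the size of some coefficients [9]. Bucur *et al.* [10] treated the example of [2] with a prior distribution. Zhao [11] studied the length of honest confidence intervals after causal discovery without hidden variables. A graphical criterion for linear causal bounds is also the subject of a recent preprint by Bellot [12]. Its text was not available to us, so we cannot say how far it overlaps with this paper.

In this work, we give a necessary and sufficient graphical condition for an effect to be bounded at every covariance matrix. To our knowledge it is the first such condition for linear models with arbitrary hidden variables. When confounders are pairwise, it confirms the belief expressed in [2]: an effect that is not identified everywhere is unbounded somewhere. In general the belief is false. Already with four observed variables there is an effect that is unidentified at almost every parameter value and yet always bounded. Whether this happens cannot be read off from the usual mixed graph, because it depends on how many distinct hidden variables produce the confounding.

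In Section 1, we define the model and the graphical structures. In Section 2, we prove the criterion for boundedness and the corresponding criterion for identification, and derive their statistical and computational consequences. Section 3 concludes.

## 1 Problem setting

### 1.1 Linear models with hidden variables

Let $G$ be a directed acyclic graph on $V=\{1,\dots,N\}$, numbered so that parents precede their children. The vertices are divided into observed ones, $O$, and hidden ones, $H$. Hidden vertices may have parents of either kind. We write $\mathrm{ch}(u)$ for the children of $u$.

**Definition 1.1.** (Linear model) The model of $G$ consists of the equations

$$X_v=\sum_{u\to v}\alpha_{uv}X_u+\delta_v\xi_v,\qquad v\in V, \tag{1}$$

where the $\xi_v$ are independent standard Gaussians, $\alpha_{uv}\in\mathbb R$ and $\delta_v>0$. The parameter $\theta=(\alpha,\delta)$ determines the positive definite covariance matrix $\Sigma$ of $X_O$. As in [2], $\mathcal M_\Sigma$ denotes the set of parameters that produce $\Sigma$. We write $\lambda\in(0,1]$ for the smallest eigenvalue of the correlation matrix of $X_O$.

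Fix disjoint nonempty sets $S,Y\subseteq O$ of treatments and outcomes. The intervention $do(X_S)$ replaces the equations of $S$ by constants. The *causal effect* is the matrix $\tau$ with entries

$$\tau_{ys}=\frac{\partial\,\mathbb E(X_y\mid do(X_S))}{\partial X_s},\qquad y\in Y,\ s\in S.$$

Let $Y^*$ be the set of vertices with a directed path to $Y$, possibly of length zero, that contains no vertex of $S$.

### 1.2 Knots

For a hidden vertex $h$, put $F_h=\{h\}\cup \mathrm{ch}(h)$.

**Definition 1.2.** (Knot) A *knot* consists of a set $C\subseteq V$, a root $w\in C$, and an undirected tree with vertex set $C$, such that:

- every vertex of $C\setminus\{w\}$ has a child in $C$;
- every edge $\{u,v\}$ of the tree carries a label $h\in H$ with $u,v\in F_h$.

The knot is *rainbow* if its labels are distinct. It is *active* if $w\in Y^*$ and $C\cap S\neq\emptyset$.

The tree edges need not be edges of $G$, and the labels need not belong to $C$. Every vertex of $C$ has a directed path to $w$ inside $C$, so $w$ is the last vertex of $C$. Every label has a child in $C$, and therefore precedes $w$.

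Knots are a version of the C-trees of [4, 5] that keeps track of the hidden variables. The new ingredient is the rainbow condition. We will use the following known consequence of the matroid intersection theorem ([13, Section 41.1a]; see [14] for the hypergraph form).

**Theorem 1.1.** *A nonempty set $C\subseteq V$ has a spanning tree whose edges carry distinct labels $h\in H$, each edge lying in its $F_h$, if and only if the following holds: for every partition of $C$ into $k+1$ nonempty parts, there are at least $k$ vertices $h\in H$ such that $F_h$ meets two or more parts.*

### 1.3 Type II errors and noise floors

We think of $G$ as containing every edge that background knowledge allows, including those that a test might wrongly remove. Suppose that the tests select an adjustment set, and that the coefficient of $X_s$ in the corresponding regression of $X_y$ is reported. Whichever set is selected, the population coefficient has absolute value at most $\sqrt{\Sigma_{yy}/(\lambda\Sigma_{ss})}$. So the estimation error is bounded on $\mathcal M_\Sigma$ exactly when $\tau$ is.

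In the model of [2], the treatment is a parent of the outcome and the two share a hidden parent. These two vertices form an active rainbow knot. The remedy proposed there is a special case of the following assumption.

**Definition 1.3.** (Noise floor) For $P\subseteq V$ and $0<\eta\le1$, let $\Theta(P,\eta)$ be the set of parameters such that

$$\delta_v^2\ge\eta^2\,\mathrm{Var}(X_v)\qquad\text{for all } v\in P.$$

The choice $P=\emptyset$, $\eta=1$ gives the unrestricted model.

## 2 Bounding the causal effect from the observed covariance matrix

Individual equations can have huge coefficients even when the effect is bounded. We therefore look for linear combinations of the equations that have bounded coefficients and do not use the equations of the treatments.

For $a\in\mathbb R^V$, multiply equation $v$ of (1) by $a_v$ and add. This gives

$$\sum_{u\in V} r_u(a)X_u=\sum_{v\in V} a_v\delta_v\xi_v,\qquad r_u(a)=a_u-\sum_{v\in \mathrm{ch}(u)}\alpha_{uv}a_v. \tag{2}$$

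We measure $a$ by the coefficients of the unobserved terms only:

$$\|a\|=\max\Big(\{|r_h(a)|:h\in H\}\cup\{|a_v\delta_v|:v\in V\}\Big).$$

Let $z^v$ be the vector of total effects on $v$, defined by $X_v=\sum_u z^v_u\delta_u\xi_u$. It satisfies $z^v_v=1$ and $z^v_u=0$ for $u>v$.

**Proposition 2.1.** *Suppose that all variables, observed and hidden, have variance one. Then $\|z^v\|\le1$ for all $v$, and*

$$|r_u(a)|\le \frac{2N}{\sqrt\lambda}\,\|a\|\qquad\text{for all } u\in V,\ a\in\mathbb R^V. \tag{3}$$

*Proof.* By (2), $r_u(z^v)$ equals one for $u=v$ and zero otherwise. Also $\sum_u(z^v_u\delta_u)^2=\mathrm{Var}(X_v)=1$. This proves the first claim.

Inequality (3) is immediate for hidden $u$. By (2), the variable $\sum_{u\in O}r_u(a)X_u$ is a sum of at most $2N$ terms, each with standard deviation at most $\|a\|$. Its own standard deviation is at least $\sqrt\lambda\max_{u\in O}|r_u(a)|$. This proves (3) for observed $u$. □

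The next lemma is the central step. Put

$$K=\frac{3N}{\eta\sqrt\lambda}.$$

**Lemma 2.1.** *Suppose that all variables have variance one and $\theta\in\Theta(P,\eta)$. For every $w\in V$ there is a vector $a$ with $a_w=1$ such that:*

- *the support of $a$ is the vertex set of a rainbow knot with root $w$ and with no non-root vertex in $P$;*
- *$|r_u(a)|\le K^{2^{N-1}}$ for all $u\in V$.*

*Proof.* Start with $a=z^w$, and let $C$ denote the current support of $a$. We apply the following two moves for as long as one is available. Both preserve $a_w=1$ and $C\subseteq\{1,\dots,w\}$.

*First move.* Suppose that some $v\in C\setminus\{w\}$ has no child in $C$, or belongs to $P$. In the first case $a_v=r_v(a)$, which is bounded by (3). In the second case $|a_v|\le\|a\|/\eta$. In both cases $|a_v|\le(K-1)\|a\|$.

Replace $a$ by $a-a_vz^v$. This removes $v$ from the support and leaves all later coordinates unchanged. It multiplies $\|a\|$ by at most $K$.

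*Second move.* Suppose that $C$ has no rainbow spanning tree. By Theorem 1.1, there is a partition $C_0,C_1,\dots,C_k$ of $C$, with $k\ge1$ and $w\in C_0$, such that $F_h$ meets two or more parts for at most $k-1$ hidden vertices $h$. Call these vertices *crossing*.

For $\gamma\in\mathbb R^k$, put $\gamma_0=0$ and define $a'_v=\gamma_ja_v$ for $v\in C_j$, with $a'=0$ outside $C$. The conditions

$$r_h(a')=0\qquad\text{for all crossing } h$$

are at most $k-1$ homogeneous linear equations in $k$ unknowns. Choose a nonzero solution, scaled so that all $|\gamma_j|\le1$ and some $\gamma_{j^*}=1$.

The number $r_h(a)$ depends only on the coordinates in $F_h$. Hence, if $h$ is not crossing, $r_h(a')=\gamma_jr_h(a)$ for some $j$. Since also $|a'_v|\le|a_v|$ for every $v$, we have $\|a'\|\le\|a\|$.

Replace $a$ by $a-a'$. This removes $C_{j^*}$ from the support and adds no vertex to it. It multiplies $\|a\|$ by at most $2\le K$.

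*Termination.* Each move decreases the nonnegative integer $\sum_{v\in C\setminus\{w\}}2^{v-1}$, which is less than $2^{N-1}$. The process therefore stops after at most $2^{N-1}-1$ moves. The first claim holds because no move is available. The second follows from (3) and $\|a\|\le K^{2^{N-1}-1}$. □

We can now prove the main result.

**Theorem 2.1.** *Let $P\subseteq V$.*

*(a) If every active rainbow knot has a non-root vertex in $P$, then for all $\theta\in\Theta(P,\eta)$, $y\in Y$ and $s\in S$,*

$$|\tau_{ys}|\le\Big(\frac{3N}{\eta\sqrt\lambda}\Big)^{N2^N}\sqrt{\frac{\Sigma_{yy}}{\Sigma_{ss}}}. \tag{4}$$

*(b) Otherwise, there are $y\in Y$, $s\in S$ and a positive definite $\Sigma$ such that $\tau_{ys}$ takes every real value on $\mathcal M_\Sigma\cap\Theta(P,N^{-1/2})$.*

*In particular, $\tau$ is bounded on every $\mathcal M_\Sigma$ if and only if there is no active rainbow knot.*

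*Proof of (a).* Rescale all variables to have variance one. This preserves the model, the noise floor and $\lambda$, and it accounts for the last factor in (4). Fix $s\in S$ and put $m_u=\partial\,\mathbb E(X_u\mid do(X_S))/\partial X_s$. For $u\in S$ we have $|m_u|\le1$.

Let $w\in Y^*$, and take $a$ from Lemma 2.1, with support $C$. By the hypothesis, the corresponding knot is not active, so $C\cap S=\emptyset$. Identity (2) then uses no equation of $S$, and remains true under the intervention.

We have $r_w(a)=1$. Any other $u$ with $r_u(a)\ne0$ has a child in $C$, so it precedes $w$ and belongs to $Y^*\cup S$. Taking expectations in (2) and differentiating gives

$$m_w=-\sum_{u<w,\ u\in Y^*\cup S}r_u(a)\,m_u.$$

Since $NK^{2^{N-1}}\le K^{2^N}$, induction on $w$ yields $|m_w|\le K^{w2^N}$. This proves (4).

*Proof of (b).* Let $C$ be an active rainbow knot with root $w$ and with no non-root vertex in $P$.

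*Step 1: the rest of the graph.* Let $s$ be the last vertex of $C\cap S$. Fix a directed path from $w$ to some $y\in Y$ that avoids $S$. Its vertices after $w$ are neither in $C$ nor labels. Give its edges coefficient one, and set $\delta_v=1$ for all $v\notin C$. All other coefficients are zero unless specified below.

Put $D=(C\cap O)\cup\{w\}$. In what follows, $\Sigma$ is determined by the covariance matrix of $X_D$, and $\tau_{ys}$ equals the total effect of $s$ on $w$.

*Step 2: a tree on $D$.* Suppose that a label $h$ belongs to $C$ but is not an endpoint of its edge $\{u,v\}$. Deleting that edge leaves two components, and one of $\{h,u\}$ and $\{h,v\}$ reconnects them with the same label. We may therefore choose a child $\pi(v)\in C$ for every $v\in C\setminus\{w\}$, such that every label $h\in C$ labels the edge $\{h,\pi(h)\}$.

For $v\in C$, let $\bar v$ be the first element of $D$ in the sequence $v,\pi(v),\pi^2(v),\dots$. The map $v\mapsto\bar v$ identifies the endpoints of every edge whose label is in $C$. So the images of the remaining edges connect $D$. Choose a spanning tree $T$ of $D$ among them.

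For $v\in D\setminus\{w\}$, let $\sigma(v)$ be the next vertex on the path from $v$ to $w$ in $T$, and let $h(v)$ be the label of that edge. These labels are distinct and lie outside $C$. Each $h(v)$ has children $c,c'\in C$ with $\bar c=v$ and $\bar c'=\sigma(v)$. Denote the coefficients of $h(v)\to c$ and $h(v)\to c'$ by $p_v$ and $q_v$.

Let $t\in\mathbb R$, and let $Q=\{v\in D\setminus\{w\}:\overline{\pi(v)}=w\}$. Give the edge $v\to\pi(v)$ coefficient $t$ if $v\in Q$, and coefficient one otherwise. The path $s,\pi(s),\dots,w$ contains exactly one vertex of $Q$, so $\tau_{ys}=t$. Eliminating the hidden vertices of $C\setminus D$ gives

$$X_w=t\sum_{u\in Q}X_u+\varepsilon_w,\qquad X_v=\sum_{u\in D\setminus\{w\}:\ \overline{\pi(u)}=v}X_u+\varepsilon_v\quad(v\in D\setminus\{w\}), \tag{5}$$

where

$$\varepsilon_v=\sum_{u\in C:\ \bar u=v}\delta_u\xi_u+p_v\xi_{h(v)}+\sum_{u:\ \sigma(u)=v}q_u\xi_{h(u)}. \tag{6}$$

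The middle term of (6) is absent for $v=w$.

*Step 3: a solution with some zero noise variances.* Put $\delta_w=1$, and $\delta_v=0$ on $C\setminus\{w\}$. Put $p_v=1$. Put $q_v=-t$ if $\sigma(v)=w$, and $q_v=-1$ otherwise. Then (5) and (6) give

$$\sum_{u\in Q}X_u=\sum_{v\in D\setminus\{w\}}\varepsilon_v=\sum_{u:\ \sigma(u)=w}\xi_{h(u)}.$$

Consequently $X_w=\xi_w$, and the random vector $X_D$ does not depend on $t$. On $D\setminus\{w\}$, the maps $(\xi_{h(v)})\mapsto(\varepsilon_v)\mapsto(X_v)$ are each unit triangular in a suitable order. So $X_D$ has a positive definite covariance matrix, and we obtain a positive definite $\Sigma$ that does not depend on $t$.

*Step 4: positive noise variances.* Let $\Omega$ be the covariance matrix of $\varepsilon_D$ in Step 3. Its off-diagonal entries vanish outside the edges of $T$. Write $e_v$ for the coordinate vectors. The matrix $\Omega-\frac12e_we_w^\top$ is positive definite, since it results from Step 3 with $\delta_w^2=\frac12$. Choose $\kappa>0$ such that

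$$\Omega'=\Omega-\tfrac12e_we_w^\top-\kappa I$$

is positive definite.

If $v\ne w$ is a leaf of $T$, the rank-one matrix $\Omega'_{\cdot v}\Omega'_{v\cdot}/\Omega'_{vv}$ is supported on $\{v,\sigma(v)\}$. Subtracting it clears row and column $v$, and leaves a positive definite matrix with the pattern of $T-v$. Repeating this elimination, which is standard for trees (compare [15]), gives new numbers $p_v,q_v$ and $\rho>0$ with

$$\Omega'=\sum_{v\in D\setminus\{w\}}(p_ve_v+q_ve_{\sigma(v)})(p_ve_v+q_ve_{\sigma(v)})^\top+\rho\,e_we_w^\top.$$

Use these coefficients. For each $v\in D$, divide the variance $\kappa$ equally among the noise terms of the vertices $u$ with $\bar u=v$. Finally, add $\frac12+\rho$ to $\delta_w^2$.

All noise variances are now positive. By (6), $\varepsilon_D$ still has covariance matrix $\Omega$, so $\Sigma$ is unchanged, and $\tau_{ys}=t$. The root has variance one and $\delta_w^2\ge\frac12$. Every vertex outside $C$ has $\delta_v=1$ and variance at most $N$. The parameter therefore belongs to $\Theta(P,N^{-1/2})$. □

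**Remark 2.1.** (Rate of divergence) The matrix that solves (5) for $X_D$ has norm $O(1+|t|)$. So $\kappa$ can be taken of order $1/(1+t^2)$, and effects of order $1/\delta$ occur on $\mathcal M_\Sigma$ with all noise standard deviations at least $\delta$. For a single treatment, $\tau_{ys}^2\delta_s^2\le\Sigma_{yy}$ always holds. The rate $1/\delta$ found in [2] is thus the exact worst-case rate for a single treatment in every graph with an active rainbow knot.

**Remark 2.2.** (Where to put a noise floor) The floor need not concern the treatment. Take $X_1\to X_2\to X_3$, with one hidden common parent of $X_1,X_2$ and another of $X_1,X_3$. For the effect of $X_2$ on $X_3$, every active knot contains $X_1$. A floor on the noise of this covariate therefore bounds the effect.

Dropping the rainbow condition turns the criterion for boundedness into a criterion for identification. The first half of the next proof follows the recursion of Tian and Pearl [16], whose linear form is closely related to [5, 17].

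**Theorem 2.2.** *If there is no active knot, then $\tau$ is a rational function of $\Sigma$ with no pole on the positive definite cone. If there is an active knot, then some entry of $\tau$ takes all values in a nonempty open interval on some $\mathcal M_\Sigma$.*

*Proof.* Suppose first that there is no active knot. Write $u\Rightarrow v$ if there is a directed path from $u$ to $v$ whose intermediate vertices are all hidden. For observed $u,v$, write $u\leftrightarrow v$ if $h\Rightarrow u$ and $h\Rightarrow v$ for some $h\in H$.

Substituting the hidden equations gives $X_O=BX_O+\varepsilon$, where $B_{vu}=0$ unless $u\Rightarrow v$. The matrix $\Omega=\mathrm{Cov}(\varepsilon)$ is positive definite, and $\Omega_{uv}=0$ unless $u=v$ or $u\leftrightarrow v$. For $D\subseteq O$, put

$$J^D=(I-B_{DD})^{-1}B_{D,O\setminus D},\qquad \Sigma^D=(I-B_{DD})^{-1}\Omega_{DD}(I-B_{DD})^{-\top}.$$

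Fix an observed $w\in Y^*$. Start from $D=O$, where $\Sigma^O=\Sigma$. Replace $D$ by one of the following subsets $D'$ until neither is smaller than $D$.

(i) $D'$ consists of $w$ and the vertices that reach $w$ by $\Rightarrow$ steps inside $D$. Then $B_{D',D\setminus D'}=0$. So $\Sigma^{D'}$ is a principal submatrix of $\Sigma^D$, and $J^{D'}$ consists of rows of $J^D$ padded with zeros.

(ii) $D'$ is the $\leftrightarrow$-component of $w$ in $D$. Factor $\Sigma^D=L\Gamma L^\top$, with $L$ unit lower triangular and $\Gamma$ diagonal. Then $L_0=(I-B_{DD})L$ is the unit triangular factor of $\Omega_{DD}$, so it has no entries between $D'$ and $D\setminus D'$. With columns indexed by $O$, put

$$M=L^{-1}[\,I,\ -J^D\,]=L_0^{-1}(I-B)_{D,O}.$$

The matrix $R=M_{D'D'}$ is unit triangular, and the block structure of $L_0$ gives

$$J^{D'}=-R^{-1}M_{D',O\setminus D'},\qquad \Sigma^{D'}=R^{-1}\Gamma_{D'D'}R^{-\top}.$$

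Both operations are rational, are defined for every positive definite $\Sigma^D$, and preserve positive definiteness. So the final $J^D$ is a rational function of $\Sigma$ without poles.

Add to the final $D$ all hidden $h$ such that $h\Rightarrow v$ for some $v\in D$. In the resulting set, every vertex except $w$ has a child. The edges from its hidden vertices to their children connect it, because $D$ is $\leftrightarrow$-connected. It therefore carries a knot with root $w$. This knot is not active, so $D\cap S=\emptyset$.

The equations of $D$ thus survive the intervention. With $m_u$ as in the proof of Theorem 2.1, we get $m_w=\sum_{u\in O\setminus D}J^D_{wu}m_u$. Only vertices $u<w$ in $Y^*\cup S$ contribute, and induction on $w$ proves the first claim.

Now let $C$ be an active knot with root $w$. Add every label that is not yet in $C$, joining it to one of its children in $C$. The result is again an active knot. Choose $s$, $y$ and the parameters outside $C$ as in Step 1 above, and put $C'=C\setminus\{w\}$.

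The differences $e_u-e_v$ along the tree edges span all vectors in $\mathbb R^C$ with coordinate sum zero. Hence there are vectors $f^h$, for $h\in C'\cap H$, each supported on $F_h\cap C$ and with sum zero, such that

$$d_v:=\sum_h f^h_v>0\qquad\text{for all } v\in C'.$$

Each such $h$ has a child in $C$, so a small perturbation also ensures $f^h_h\ne0$.

Put $\delta_v^2=d_v$ on $C'$. For hidden $h\in C'$ and its children $v\in C$, put $\alpha_{hv}=-f^h_v/f^h_h$. For observed $u\in C'$, put $\alpha_{uv}=1$ for one child $v\in C$. The coefficients leaving each vertex of $C'$ sum to one. Adding the equations of $C'$ therefore gives

$$Z:=\sum_{u\in C'}\alpha_{uw}X_u=\sum_{v\in C'}\delta_v\xi_v.$$

The numbers $c_v=\mathrm{Cov}(X_v,Z)$, for $v\in C'$, are the unique solution of $c_v-\sum_u\alpha_{uv}c_u=d_v$. By substitution, this solution is $c_h=f^h_h$ for hidden $h$ and $c_u=0$ for observed $u$.

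Finally, multiply the coefficients into $w$ by $t$, and put $\delta_w^2=1-t^2\,\mathrm{Var}(Z)$. For all $t$ with $t^2\,\mathrm{Var}(Z)<1$, the variable $X_w$ has variance one and is uncorrelated with the observed variables of $C'$. So $\Sigma$ does not depend on $t$, while $\tau_{ys}=t$. □

The two theorems classify all effects. To state the classification statistically, consider $n$ independent observations of $X_O$. Let $R_n$ be the minimax value of $\mathbb E\max_{y,s}|\hat\tau_{ys}-\tau_{ys}|$ over the parameters with $c^{-1}I\preceq\Sigma\preceq cI$.

**Corollary 2.1.** *For every sufficiently large fixed $c$, exactly one of the following holds.*

| Active knots | Causal effect | Minimax risk $R_n$ |
|---|---|---|
| None | A smooth function of $\Sigma$ | $O(n^{-1/2})$ |
| Some, but none rainbow | Not a function of $\Sigma$, but bounded by (4) with $\eta=1$ | Between two positive constants |
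| Some rainbow | Unbounded on some $\mathcal M_\Sigma$ | Infinite for every $n$ |

*The middle case does not occur if every hidden vertex has no parents and at most two children.*

*Proof.* The middle column restates Theorems 2.1 and 2.2. In the first case, project the sample covariance matrix onto the compact convex set $\{c^{-1}I\preceq\Sigma\preceq cI\}$ and apply the rational function, which is Lipschitz there. In the second case, the estimator zero has bounded risk by (4). The lower bounds in the last two cases hold once $c$ admits the matrices constructed above, because parameters in the same $\mathcal M_\Sigma$ give the same data distribution.

For the last claim, take an active knot. Its root is a proper descendant of a treatment, so it is observed. A hidden vertex $h$ of the knot has at most two neighbours in the tree, and these are its children. Delete $h$, joining its neighbours by an edge labelled $h$ if there are two. Once all hidden vertices are deleted, each label fits at most one pair of vertices. The remaining active knot is therefore rainbow. □

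The middle case is also absent from mixed graph models with freely correlated errors. Indeed, the first half of the proof of Theorem 2.2 uses only zero patterns, and such a model contains the one with a separate confounder for each bidirected edge.

**Remark 2.3.** (A bounded effect that is almost never identified) Consider

$$X_1\to X_2\to X_3\to X_4,\qquad h\to X_1,X_3,X_4,\qquad h'\to X_2,X_4,$$

with $h,h'$ hidden, and the effect $\tau=\alpha_{12}\alpha_{23}\alpha_{34}$ of $X_1$ on $X_4$. The star centred at $X_4$ gives an active knot. Every active knot contains all four observed vertices and so has at least three edges, but there are only two labels. This is the middle case.

Here a simple bound is available. The coefficients $\alpha_{12}$ and $\alpha_{23}$ are obtained by regressing $X_2$ on $X_1$, and $X_3$ on $(X_1,X_2)$. Put $\nu=\alpha_{12}\alpha_{23}$ and $W=X_3-\alpha_{23}X_2$. The covariance matrix of $(\nu X_1,W)$ is a matrix of rank at most one plus $\mathrm{diag}(\nu^2\delta_1^2,\delta_3^2)$. Its smallest eigenvalue is therefore at most $\nu^2\delta_1^2+\delta_3^2$, and it is at least the determinant divided by the trace. Since $\alpha_{34}^2(\nu^2\delta_1^2+\delta_3^2)\le\Sigma_{44}$, we obtain

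$$\tau^2\le\Sigma_{44}\,\frac{\nu^2\Sigma_{11}+\mathrm{Var}(W)}{\Sigma_{11}\mathrm{Var}(W)-\mathrm{Cov}(X_1,W)^2}.$$

Nevertheless, $\tau$ is unidentified whenever all coefficients are nonzero. To see this, change $\alpha_{34}$ slightly while keeping $\Sigma$ fixed. The three coefficients of $h$ can be adjusted to match the three error covariances among $X_1,X_3,X_4$, whose product stays positive. The coefficient of $h'\to X_4$ matches the error covariance of $X_2,X_4$, and the noise variances absorb the changes on the diagonal.

Replacing $h$ by three pairwise confounders leaves the mixed graph unchanged, but makes the star rainbow. So the equivalence of explicit and implicit confounders, noted in [2, Remark 1.1] for the model studied there, fails in general.

We next allow the graph to be unknown. The step from unbounded parameters to unbounded confidence sets follows Gleser and Hwang [18] and Dufour [19].

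**Corollary 2.2.** *Let $\mathcal G$ be a finite family of graphs with the same observed variables, let $n\ge|O|$, and let $0<\beta<1$.*

*(a) If no member of $\mathcal G$ has an active rainbow knot, there is an almost surely bounded confidence set for $\tau$ with coverage at least $1-\beta$ for all graphs in $\mathcal G$ and all parameters.*

*(b) Otherwise, every confidence set with coverage at least $1-\beta$ is unbounded with positive probability under every parameter. This holds even if coverage is required only at faithful parameters.*

*Proof.* (a) The sample covariance matrix $\hat\Sigma$ about the known mean zero is almost surely positive definite. The law of $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ does not depend on $\Sigma$. So there is a constant $c$ such that $c^{-1}\hat\Sigma\preceq\Sigma\preceq c\hat\Sigma$ with probability at least $1-\beta$. Maximize the continuous bound (4) over this compact set and over $\mathcal G$.

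(b) Take $\Sigma$ from Theorem 2.1(b), and $\theta_t\in\mathcal M_\Sigma$ with $\tau_{ys}=t$. Faithful parameters are dense [20], so some sequence of them converges to $\theta_t$. Their data distributions converge in total variation to that of $\Sigma$. Under $\Sigma$, the confidence set therefore contains a matrix with $(y,s)$ entry above $t-1$ with probability at least $1-\beta$. Letting $t\to\infty$ shows that it is unbounded with probability at least $1-\beta$. The claim follows because nondegenerate Gaussian laws have the same null sets. □

**Remark 2.4.** (Non-Gaussian noise) The proof of (4) uses only second moments. Conversely, in Step 3 the observed random vector itself does not depend on $t$. If the noise terms have densities, the law of a linear image of $\xi$ is continuous in total variation at matrices of full row rank. The argument of Corollary 2.2(b) then gives faithful parameters at which the confidence set is unbounded with probability at least $1-\beta-o(1)$. An active rainbow knot thus rules out almost surely bounded confidence sets for any noise densities, even known ones.

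We end with the cost of checking the criteria.

**Proposition 2.2.** *The existence of an active knot can be decided in polynomial time. Deciding the existence of an active rainbow knot is NP-complete. This holds even with one treatment, one outcome and parentless hidden vertices, and when an active knot is known to exist. For a fixed number of hidden vertices, the problem is polynomial.*

*Proof.* Run steps (i) and (ii) of the proof of Theorem 2.2 for every observed $w\in Y^*$. If some final set meets $S$, it yields an active knot. Otherwise $\tau$ is a function of $\Sigma$, and the second half of that theorem excludes active knots.

A rainbow knot can be checked in polynomial time and has at most $|H|+1$ vertices. This proves membership in NP, and the last claim follows by enumeration.

For hardness we reduce from satisfiability, assuming that every Boolean variable occurs with both signs. Form a chain of junction vertices from $s$ to $y$, with one block between consecutive junctions for each variable and each clause:

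- The block of a variable has two parallel directed paths. The path "true" has one interior vertex for each negative occurrence of the variable. The path "false" has one for each positive occurrence.
- The block of a clause has one parallel path, with a single interior vertex, for each occurrence in the clause.

Give the two vertices belonging to each occurrence a colour of their own. Give each junction except $y$ a colour of its own. A path from $s$ to $y$ selects an assignment and one literal in every clause. It repeats no colour exactly when all selected literals are true.

All these vertices are observed. For each colour, add a hidden vertex whose children are $y$ and the vertices of that colour. Every path from $s$ to $y$, together with the star centred at $y$, is an active knot. This knot is rainbow if the path repeats no colour.

Conversely, take an active rainbow knot. Its hidden vertices are leaves of the tree, and we delete them. The only possible tree neighbour of $s$ is then $y$, so $y$ belongs to the knot and is its root. For every other vertex $v$, the first edge on the tree path from $v$ to $y$ is labelled by the hidden vertex of the colour of $v$. These edges are distinct, so the colours are distinct. The knot contains a directed path from $s$ to $y$, and the formula is satisfiable. □

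## 3 Conclusions and future work

Theorem 2.1 identifies the mechanism behind the example of Cornia and Mooij, and shows that every acyclic linear model with an unbounded effect contains it. The variables of a knot lose their own noise, while distinct hidden variables keep the observed covariance matrix nonsingular. The parents of the root then become collinear without any sign of this in the data, and an intervention breaks the collinearity. When there are too few hidden variables to do this, the covariance matrix bounds the effect, whichever tests have failed.

The classification concerns guarantees that hold at every covariance matrix. An effect in the third case can still be bounded or identified at particular matrices, as happens with a relevant instrument. By Corollary 2.2, a valid confidence set must then be allowed to be unbounded on some samples.

Several questions remain open:

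- **Size of the bound:** The constant in (4) is far too large for numerical use, and Remark 2.3 shows that particular graphs admit much better bounds. We do not know whether the exponent of $1/\lambda$ can always be taken polynomial in $N$.
- **Generic boundedness:** It would be useful to characterize the effects that are bounded at almost every covariance matrix of the model.
- **Cycles and selection bias:** The termination argument in Lemma 2.1 uses the causal order, and Proposition 2.1 uses the unselected covariance matrix. Both extensions need a further idea.
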